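\documentclass[10pt,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\newcommand{\nB}{\bar n_{\rm B}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Latency of Transmittance Change Detection in a Lossy Thermal-Noise Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that the transmittance of an optical channel with thermal photon number $\nB>0$ drops between known values, from $\eta_0<1$ to $\eta_1>0$. We determine the least detection latency over all adaptive quantum strategies with mean photon number at most $\bar n$ per use, to first order in the logarithm of the mean time to false alarm. The optimal rate $D_\star$ is the value of an explicit convex program in one scalar analytic function. It is approached by an explicit family of multimode probes that does not depend on the channel, followed by a joint measurement. For every $\bar n>0$, the rate $D_\star$ strictly exceeds the quantum relative entropy of the two-mode squeezed vacuum (TMSV) probe. It equals $\bar n(\sqrt{\eta_0}-\sqrt{\eta_1})^2\ln(1+1/\nB)/(1-\eta_0)$ up to a term bounded uniformly in $\bar n$ and $\nB$, which gives the sharp low-noise and high-energy laws. We also obtain its leading term for a weak tap in closed form.
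\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A tap on an optical link lowers its transmittance, and the operator wants to notice this quickly while raising few false alarms. For independent classical samples, the cumulative sum (CUSUM) test \cite{Page} with threshold $\ln\gamma$ has mean time to false alarm at least $\gamma$. Its worst-case latency is $(1+o(1))\ln\gamma/S$, where $S$ is the relative entropy between the post- and prechange laws, and this is optimal \cite{Lorden}. For a fixed quantum source, the quantum relative entropy (QRE) replaces $S$ \cite{Fanizza,John}. For a channel, one must also choose the probe.

Gong and Guha \cite{GongGuha} compared several probes for the lossy thermal-noise channel. They showed that the QRE $D_{\rm TMSV}$ of the two-mode squeezed vacuum (TMSV) grows like $\ln(1/\nB)$ at low noise, with a larger coefficient than that of a coherent state. They also showed that a two-mode squeezer and a photon counter attain $D_{\rm TMSV}$ asymptotically at high energy, and conjectured that the TMSV is the best two-mode Gaussian probe. These results do not bound what other probes can do.

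For finite-dimensional channels, Fanizza, Hirche, and Calsamiglia \cite{Fanizza} bounded the latency from both sides by regularized divergences, which are now known to agree \cite{Continuity}. Adaptivity does not improve on the regularized QRE, but the regularization cannot in general be dropped \cite{Fang}; see \cite{Bergh} for infinite dimensions. Under an energy constraint, Sharma \emph{et al.}\ \cite{Sharma} reduced the single-use problem to number-diagonal probes and studied Gaussian ones. Huang \emph{et al.}\ \cite{Huang} bounded adaptive error exponents by the Belavkin--Staszewski divergence, which is not tight in general. The TMSV is optimal in two neighboring problems: for channels of equal transmittance at unlimited energy \cite{Takeoka}, and for quantum illumination, where one channel discards its input \cite{DePalma}.

Here we solve the problem for a change of transmittance at finite energy, and find that the TMSV is never optimal. The channel $\mathcal E_s$ ($s=0,1$) mixes the signal with a thermal state of mean photon number $\nB$ on a beam splitter of transmittance $\eta_s$. Throughout, the parameters are known and satisfy
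\begin{equation}\label{eq:range}
0<\eta_1<\eta_0<1,\qquad \bar n>0,\qquad \nB>0 .
\end{equation}
The first $n_c$ uses are $\mathcal E_0$ and the later ones are $\mathcal E_1$; the value $n_c=\infty$ means no change. A strategy holds a quantum memory shared by transmitter and receiver. Between uses it applies any instrument to the memory and the last output, and either raises an alarm or prepares the next signal mode. For every $n_c$ and every use, the mean photon number of the signal, given no alarm so far, must be at most $\bar n$. If $n_d$ is the alarm time, the latency is \cite{Pollak}
\begin{equation}
\tau=\sup_{n_c}\mathbb E_{n_c}[\,n_d-n_c\mid n_d>n_c\,].
\end{equation}
We write $\tau_\star(\gamma)$ for its infimum over strategies with $\mathbb E_\infty[n_d]\ge\gamma$.

Our proof combines several known ideas. Symmetry under passive optics reduces many modes to one $SU(1,1)$ degree of freedom \cite{Howe,Perelomov}, as in Leverrier's Gaussian de Finetti theorem \cite{Leverrier}. We then bound powers of the prechange state along analytic curves. This device and its duality come from complex interpolation \cite{Coifman,Semmes}, which Beigi \cite{Beigi} applied to quantum divergences. The new point is that, for this channel, the choice of curve is a scalar convex problem, whose primal gives the converse and whose dual certifies a receiver.

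Section~\ref{sec:limit} states the optimal latency and derives it from a result on block tests. Section~\ref{sec:comparison} compares it with that of the TMSV transceiver, and Sec.~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Optimal quantum relative entropy and latency}\label{sec:limit}

\subsection{The optimal rate and probe}

The output of a TMSV probe is a two-mode squeezed thermal state \cite{GongGuha}. Let $r_s>0$ be its squeezing parameter, let $\alpha_s,\beta_s>0$ be its idler and signal thermal occupations, and put $\kappa_s=1+\alpha_s+\beta_s$. These numbers are determined by
\begin{equation}\label{eq:moments}
\begin{gathered}
\alpha_s+\kappa_s\sinh^2r_s=\bar n,\qquad
\beta_s+\kappa_s\sinh^2r_s=\eta_s\bar n+(1-\eta_s)\nB,\\
\kappa_s\sinh r_s\cosh r_s=\sqrt{\eta_s\bar n(\bar n+1)} .
\end{gathered}
\end{equation}
We abbreviate $(\alpha,\beta,\kappa)=(\alpha_1,\beta_1,\kappa_1)$. With $g(x)=(1+x)\ln(1+x)-x\ln x$, set
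\begin{equation}
q=\frac{\bar n}{1+\bar n},\qquad x_1=\frac{\tanh r_1}{\sqrt q},\qquad
y_1=\frac{\bar n-\alpha}{x_1},\qquad g_\star=g(\alpha)+g(\beta).
\end{equation}
With $G_s=1+(1-\eta_s)\nB$, also set
\begin{equation}
u_s=1-\eta_s/G_s,\qquad v_s=1-1/G_s,\qquad c_s=\sqrt{\eta_s}/G_s,\qquad w_s=u_sv_s .
\end{equation}
Let $\mathbb D$ be the open unit disc and $\mathbb D_s=\{x\in\mathbb C:|x-c_s|^2<w_s\}$. Define
\begin{align}
W_s(x)&=-\ln(1-v_s)-\alpha\ln u_s-\beta\ln v_s-\kappa\ln\!\left(1-|x-c_s|^2/w_s\right), && x\in\mathbb D_s,\\
\Phi(x)&=g_\star+\max_{\nu\ge0}\left[\nu\ln|x|^2+\kappa g(\nu/\kappa)-g(\alpha+\nu)\right], && x\in\mathbb D,\label{eq:Phi}
\end{align}
and let both be $+\infty$ elsewhere. Appendix~\ref{app:convex} shows that they are strongly convex, and that $\ell(x)=\Phi(x_1)+2y_1\re(x-x_1)$ is the tangent to $\Phi$ at $x_1$. Let $H^2$ be the Hardy space of the upper half-plane. The optimal rate is $D_\star=\min_{f\in H^2}\mathcal F(f)$, where
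\begin{equation}\label{eq:Dstar}
\mathcal F(f)=\int_0^1(W_0-\ell)\big(x_1+f(t)\big)\,dt+\int_{\mathbb R\setminus[0,1]}(\Phi-\ell)\big(x_1+f(t)\big)\,dt .
\end{equation}

Next consider $m$ signal modes and $m$ idler modes. Put $d_N=\binom{N+m-1}{N}$. For a law $p$ of the total photon number, define
\begin{equation}
\ket{\Psi_p}=\sum_{\mathbf n\in\mathbb N_0^m}\sqrt{p_{|\mathbf n|}/d_{|\mathbf n|}}\;\ket{\mathbf n}\ket{\mathbf n},\qquad |\mathbf n|=n_1+\dots+n_m .
\end{equation}
The negative binomial law $p^{\rm T}_N=d_N(1-q)^mq^N$, whose width is of order $\sqrt m$, gives $m$ copies of the TMSV. Our probe $\Psi_m$ is $\Psi_p$ with the wider law
\begin{equation}\label{eq:probe}
p_N\propto\exp\!\left(-|N-N_m|/m^{2/3}\right),\qquad N\ge0,\qquad N_m=\lfloor m\bar n\rfloor-1 .
\end{equation}
The mean of this law is $N_m+o(1)$. By symmetry, each signal mode therefore meets the energy constraint when $m$ is large.

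\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}. Then
\begin{equation}
\lim_{\gamma\to\infty}\frac{\tau_\star(\gamma)}{\ln\gamma}=\frac1{D_\star}.
\end{equation}
For each $\epsilon>0$ and each sufficiently large $m$, repeating $\Psi_m$ with a binary measurement on each block and a CUSUM test gives latency at most $(1+\epsilon)\ln\gamma/D_\star$ for all large $\gamma$. Moreover, every probe with $m$ signal modes and at most $m\bar n$ signal photons on average has output QRE at most $mD_\star$, while $\Psi_m$ has output QRE $mD_\star-o(m)$.
\end{theorem}

\subsection{Optimality among adaptive strategies}

Consider a sequence of probes, the $m$th having $m$ signal modes and an arbitrary idler. We say that it \emph{attains} $E$ if there are tests on the outputs whose acceptance probability tends to one under $\mathcal E_1^{\otimes m}$ and is eventually at most $e^{-mE}$ under $\mathcal E_0^{\otimes m}$. The following intermediate result is proved in Appendices~\ref{app:states} and \ref{app:tests}.

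\begin{proposition}\label{prop}
(i) If the total signal photon number divided by $m$ converges in probability to a constant at most $\bar n$, then every attained $E$ satisfies $E\le D_\star$. (ii) The probes $\Psi_m$ attain every $E<D_\star$.
\end{proposition}

Two consequences follow. First, $D_\star$ is concave in $\bar n$. To see this, split the modes between two probes \eqref{eq:probe} with different energies, use the product of their tests, and apply (i).

Second, let $\rho$ and $\sigma$ be states of a signal mode and a memory, where the signal has mean photon number at most $\bar n$ in $\rho$. Then
\begin{equation}\label{eq:chain}
D\big(\mathcal E_1(\rho)\|\mathcal E_0(\sigma)\big)\le D(\rho\|\sigma)+D_\star .
\end{equation}
We prove this by the smoothing argument of \cite{Fang}. Assume $D(\rho\|\sigma)<\infty$. Truncate the memory, the input, and the output by channels that replace all levels above a cutoff with the lowest level. This increases neither the energy nor $D(\rho\|\sigma)$. By lower semicontinuity of the QRE, it suffices to treat the truncated systems.

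In finite dimensions, asymptotic equipartition \cite{Tomamichel} gives, for every $\epsilon>0$, states $\rho_m\le e^{m(D(\rho\|\sigma)+\epsilon)}\sigma^{\otimes m}$ with $\|\rho_m-\rho^{\otimes m}\|_1\to0$. They satisfy the hypothesis of (i) by the law of large numbers. For any $E$ below the QRE of the truncated outputs, the quantum Stein lemma \cite{HiaiPetz} gives tests that accept $\mathcal E_1(\rho)^{\otimes m}$ with probability tending to one and $\mathcal E_0(\sigma)^{\otimes m}$ with probability at most $e^{-mE}$. With these tests the probes $\rho_m$ attain $E-D(\rho\|\sigma)-\epsilon$. Now (i) gives \eqref{eq:chain}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the converse we use Lai's window argument \cite{Lai}. Let $L=\lceil\ln^2\gamma\rceil$. There is an $n_c$ with $\mathbb P_\infty(n_d>n_c)>0$ and
\[
\mathbb P_\infty(n_d\le n_c+L\mid n_d>n_c)\le L/\gamma ,
\]
since otherwise a geometric series gives $\mathbb E_\infty[n_d]<\gamma$. Condition on $n_d>n_c$, and follow the next $L$ uses with and without the change, recording the alarm in a classical register. The two states are equal at the start. Operations between uses do not increase their QRE. By \eqref{eq:chain}, applied to the branch with no alarm, use $i$ increases it by at most $D_\star\,\mathbb P_{n_c}(n_d\ge i\mid n_d>n_c)$. The final QRE is thus at most $\tau D_\star$. Data processing to the event $n_d\le n_c+L$ and Markov's inequality give
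\[
\tau D_\star\ge(1-\tau/L)\ln(\gamma/L)-\ln2 .
\]
Hence $\tau\ge[\ln\gamma-O(\ln\ln\gamma)]/D_\star$. Here $D_\star>0$ by Theorem~\ref{thm:compare}(i) below, whose proof does not use the present theorem.

For achievability, Proposition~\ref{prop}(ii) gives a binary measurement on the output of $\Psi_m$ with relative entropy at least $mD_\star-o(m)$. A slight randomization makes its likelihood ratios finite. Fix a large $m$, use a fresh probe in each block, and run the CUSUM test on the outcomes. The block containing the change costs at most $m$ extra uses, because the CUSUM statistic is nonnegative. Lorden's result, quoted in Sec.~\ref{sec:intro}, gives the stated latency.

The same measurement gives the lower bound on the QRE of $\Psi_m$. For a general probe with mode energies $\bar n_i$, apply \eqref{eq:chain} to one mode at a time with budget $\bar n_i+\epsilon$. Concavity and $\epsilon\to0$ give the bound $mD_\star$.
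\end{proof}

The CUSUM bound also holds for the worst prechange record, so the same limit holds for Lorden's latency. The last step of the proof applies to adaptive tests as well. Thus $D_\star$ is also the adaptive Stein exponent of the two channels, at vanishing type-I error, under the average energy constraint of \cite{Huang}.

\section{Comparison with the TMSV transceiver}\label{sec:comparison}

Let $D_{\rm th}(x\|y)=x\ln\frac xy-(1+x)\ln\frac{1+x}{1+y}$ be the QRE of two thermal states, and put
\begin{equation}
\Theta=D_{\rm th}(\alpha_1\|\alpha_0)+D_{\rm th}(\beta_1\|\beta_0),\qquad
\Omega_s=\ln(1+1/\alpha_s)+\ln(1+1/\beta_s).
\end{equation}
After the squeezing $r_0$ is undone, the prechange TMSV output is thermal. Each postchange mode then has $\kappa\sinh^2(r_1-r_0)$ photons above its thermal occupation. Therefore
\begin{equation}\label{eq:DT}
D_{\rm TMSV}=\Theta+\kappa\,\Omega_0\sinh^2(r_1-r_0).
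\end{equation}
The next theorem is proved in Appendix~\ref{app:eval}.

\begin{theorem}\label{thm:compare}
Assume \eqref{eq:range}.

(i) $D_\star>D_{\rm TMSV}$.

(ii) $A\bar n\le D_\star\le A\bar n+C$, where
\begin{equation}
A=\frac{(\sqrt{\eta_0}-\sqrt{\eta_1})^2}{1-\eta_0}\ln\!\Big(1+\frac1{\nB}\Big),\qquad
C=2\artanh\sqrt{\eta_0}-2\artanh\sqrt{\eta_1}+\frac{\eta_0-\eta_1}{1-\eta_0}.
\end{equation}

(iii) As $\eta_1\to\eta_0$ with the other parameters fixed,
\begin{equation}
D_\star=\Theta+\kappa_0\Gamma\,(r_1-r_0)^2+O\big((\eta_0-\eta_1)^3\big).
\end{equation}
Here, with $B_1=\kappa_0/(\alpha_0\beta_0)$ and $B_2=2\eta_0/(\kappa_0-\eta_0)$,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{B_1}{B_1-B_2}\left[\frac{B_1(2+B_2)}{2+B_1}\,\omega\coth\omega-B_2\right],\qquad
\tanh^2\omega=\frac{B_1(B_1-B_2)}{(2+B_1)(2+B_1+B_2)}.
\end{equation}
\end{theorem}

\textit{Low noise.} Since $C$ does not depend on $\nB$, part (ii) gives the best possible coefficient of $\ln(1/\nB)$. Comparing it with the TMSV coefficient, which follows from \eqref{eq:DT} or from Eqs.~(1) and (3) of \cite{GongGuha}, we get
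\begin{equation}
\lim_{\nB\to0}\frac{D_\star}{\ln(1/\nB)}=\frac{\bar n(\sqrt{\eta_0}-\sqrt{\eta_1})^2}{1-\eta_0},\qquad
\lim_{\nB\to0}\frac{D_\star}{D_{\rm TMSV}}=\frac{1+\bar n(1-\eta_0)}{(1+\bar n)(1-\eta_0)}.
\end{equation}
For $\eta_0=0.9$, the last ratio is $2.5$ at $\bar n=5$ and tends to $10$ as $\bar n\to0$. It is unbounded as $\eta_0\to1$.

\textit{High energy.} Part (ii) also gives $D_\star/\bar n\to A$ as $\bar n\to\infty$. The squeezer and photon counter of \cite{GongGuha} have the same slope. That transceiver is therefore asymptotically optimal at high energy among all adaptive strategies.

\textit{Weak tap.} Both $\Theta$ and $(r_1-r_0)^2$ are of second order in $\eta_0-\eta_1$. To that order, the optimal probe replaces $\Omega_0$ in \eqref{eq:DT} by $\Gamma$. Setting $B_2=0$ in \eqref{eq:Gamma} recovers $\Omega_0$.

\section{Conclusion}\label{sec:conclusion}

We found the first-order optimal latency for detecting a known transmittance drop in thermal noise under a mean photon-number constraint. It is approached without feedback, by broadening the total photon-number distribution of a block of TMSV states. The gain over independent TMSV states is strict throughout the range \eqref{eq:range}.

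The conjecture of \cite{GongGuha} concerns only two-mode Gaussian probes. We neither use nor decide it, but Theorem~\ref{thm:compare} shows that it cannot extend to general probes. Our receiver is a joint measurement on long blocks. An optical design for it, and the second-order term of the latency, remain open.

\appendix

\section{Gaussian identities and the convex program}\label{app:convex}

\subsection{The channel and the TMSV output}

For $m$ idler modes $\hat a_i$ and output modes $\hat b_i$, let $K_+=K_-^\dagger=\sum_i\hat a_i^\dagger\hat b_i^\dagger$. Let $\hat N_{\rm I}$ and $\hat N_{\rm S}$ be the two total photon numbers. The Choi operator of $\mathcal E_s^{\otimes m}$ is
\begin{equation}\label{eq:choi}
J_s=(1-v_s)^m\,e^{c_sK_+}\,u_s^{\hat N_{\rm I}}v_s^{\hat N_{\rm S}}\,e^{c_sK_-}.
\end{equation}
This follows by comparing coherent-state matrix elements, since a coherent input $z$ gives the Husimi function $G_s^{-1}\exp(-|z'-\sqrt{\eta_s}z|^2/G_s)$. We have $c_s^2=(1-u_s)(1-v_s)$ and $u_s\ne v_s$. The Cauchy--Schwarz inequality then gives $c_s+\sqrt{w_s}<1$, so $\overline{\mathbb D_s}\subset\mathbb D$.

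For $m=1$, the TMSV output is $(1-q)q^{\hat N_{\rm I}/2}J_sq^{\hat N_{\rm I}/2}$. Put
\[
X_s=\tanh r_s,\qquad a_s=\frac{\alpha_s}{1+\alpha_s},\qquad b_s=\frac{\beta_s}{1+\beta_s},\qquad \lambda_s=\frac{1-a_sb_sX_s^2}{1-X_s^2}.
\]
Write the squeezed thermal state in the order \eqref{eq:choi} by $SU(1,1)$ disentangling \cite{Perelomov}. Comparing coefficients gives
\begin{equation}\label{eq:match}
\sqrt q\,c_s=\frac{X_s(1-a_sb_s)}{1-a_sb_sX_s^2},\quad
qu_s\lambda_s=a_s,\quad v_s\lambda_s=b_s,\quad
(1-q)(1-v_s)\lambda_s=(1-a_s)(1-b_s).
\end{equation}
Since $a_sb_s=e^{-\Omega_s}$, the first three relations imply
\begin{equation}\label{eq:circle}
\frac{1-|x-c_s|^2/w_s}{1-q|x|^2}=\lambda_sL_s(x),\qquad
L_s=\frac{1-e^{\Omega_s}|\zeta_s|^2}{1-|\zeta_s|^2},\qquad
\zeta_s=\frac{\sqrt q\,x-X_s}{1-X_s\sqrt q\,x}.
\end{equation}
On $\mathbb D_s$ we have $0<L_s\le1$, with equality only at $\zeta_s=0$. Define
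\[
\Phi_{\rm T}(x)=g_\star+\ln(1-q)+\alpha\ln q-\kappa\ln(1-q|x|^2)
\]
for $q|x|^2<1$, and $\Phi_{\rm T}=+\infty$ otherwise. Equations \eqref{eq:match} and \eqref{eq:circle} give
\begin{equation}\label{eq:WT}
W_0=\Phi_{\rm T}+\Theta-\kappa\ln L_0,\qquad W_1=\Phi_{\rm T}-\kappa\ln L_1 .
\end{equation}

\subsection{Convexity and duality}

The bracket in \eqref{eq:Phi} has $\nu$ derivative $\ln|x|^2-\ln R(\nu)$, where
\begin{equation}
R(\nu)=\frac{\nu}{\nu+\alpha}\cdot\frac{\nu+1+\alpha}{\nu+\kappa}.
\end{equation}
This function rises from $0$ to $1$ with positive derivative. The maximizer is therefore the solution of $R(\nu)=|x|^2$, and
\begin{equation}\label{eq:slope}
\frac{d\Phi}{d|x|^2}=\frac{\nu}{R(\nu)}=\nu+\kappa-1-\frac{\beta}{1+\alpha+\nu}.
\end{equation}
The right side increases with $\nu$ and is at least $\kappa\alpha/(1+\alpha)$. Hence $\Phi$ is smooth and strongly convex on $\mathbb D$. It diverges at the boundary, because $\kappa g(\nu/\kappa)-g(\alpha+\nu)\to\infty$ as $\nu\to\infty$. The function $W_s$ plainly has the same properties on $\mathbb D_s$.

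By \eqref{eq:moments}, the number $\nu_1=\bar n-\alpha=\kappa\sinh^2r_1$ satisfies $R(\nu_1)=x_1^2$. Thus $x_1<1$, and $\ell$ is the tangent to $\Phi$ at $x_1$.

Replacing the concave function $g(\alpha+\nu)$ in \eqref{eq:Phi} by its tangent at $\nu_1$ turns $\Phi$ into $\Phi_{\rm T}$. The new maximizer is $\kappa q|x|^2/(1-q|x|^2)$, which equals $\nu_1$ exactly when $|x|=x_1$. Consequently, for $q|x|^2<1$,
\begin{equation}\label{eq:dominate}
\Phi(x)\ge\Phi_{\rm T}(x),\quad\text{with equality if and only if }|x|=x_1 .
\end{equation}
In particular, $\Phi(x_1)=W_1(x_1)$ by \eqref{eq:WT}.

Write \eqref{eq:Dstar} as $\mathcal F(f)=\int_{\mathbb R}\varphi_t(f(t))\,dt$. For a function $\psi$ on $\mathbb C$, let $\psi^*(y)=\sup_x[2\re(xy)-\psi(x)]$. All our functions are invariant under complex conjugation, so $x$ may be replaced by $\bar x$ in this pairing. Put $\mathcal G(h)=-\int_{\mathbb R}\varphi_t^*(h(t))\,dt$. From the definitions,
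\begin{equation}\label{eq:conj}
\varphi_t^*(h)=-\Phi^*(y_1)-2x_1\re h+
\begin{cases}W_0^*(y_1+h),&t\in[0,1],\\ \Phi^*(y_1+h),&t\notin[0,1].\end{cases}
\end{equation}

Call $f\in H^2$ \emph{regular} if $x_1+f$ takes values in a compact subset of $\mathbb D$ and its boundary values on $[0,1]$ lie almost everywhere in a compact subset of $\mathbb D_0$. We will often use
\begin{equation}
\theta(z)=\frac1{\pi i}\ln\frac{z-1}{z}.
\end{equation}
It maps the upper half-plane onto the strip $0<\re\theta<1$ and is $O(1/z)$ at infinity. On the real line, $\re\theta$ is the indicator of $[0,1]$.

\begin{lemma}\label{lem:dual}
The minimum $D_\star$ is finite and attained. It equals both the infimum of $\mathcal F$ over regular $f$ and the supremum of $\mathcal G$ over bounded $h\in H^2$.
\end{lemma}

\begin{proof}
Define $x(z)$ by $\frac{x-c_0}{1-c_0x}=\frac{x_1-c_0}{1-c_0x_1}e^{-M\theta(z)}$. For large $M$, the function $f_0=x-x_1$ is regular, and so $\mathcal F(f_0)<\infty$.

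By strong convexity, each $\varphi_t^*$ has a Lipschitz gradient. For $t\notin[0,1]$, it vanishes at zero together with its gradient. Hence $-\mathcal G$ is finite, convex, and continuous on $L^2(\mathbb R)$. Under the pairing $2\re\int fh$, its conjugate is computed pointwise and equals $\mathcal F$ \cite{Rockafellar}.

Fenchel duality \cite{Rockafellar} states that the infimum of a continuous convex function over a subspace is minus the minimum of its conjugate over the annihilator. The annihilator of $H^2$ under this pairing is $H^2$ itself. Thus $\sup_{H^2}\mathcal G=\min_{H^2}\mathcal F$, and this value lies between $\mathcal G(0)$ and $\mathcal F(f_0)$.

Bounded functions are dense in $H^2$, so they suffice for the supremum. If $f$ is a minimizer, then $(1-\epsilon)f+\epsilon f_0$ is regular for $0<\epsilon<1$. By convexity, its value tends to $D_\star$ as $\epsilon\to0$.
\end{proof}

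\section{Output states of symmetric probes}\label{app:states}

Let $m\ge3$. Let $\mathcal H_{kl}$ be the kernel of $K_-$ in the subspace with $\hat N_{\rm I}=k$ and $\hat N_{\rm S}=l$. Its dimension is
\[
d_{kl}=d_kd_l\Big[1-\frac{kl}{(m+k-1)(m+l-1)}\Big].
\]
Put $\mu=m+k+l$, and let $(\mu)_j$ be the rising factorial. The Fock space is $\bigoplus_{k,l}\mathcal H_{kl}\otimes\ell^2(\mathbb N_0)$, where $e\otimes\ket j$ stands for $K_+^je/\sqrt{j!(\mu)_j}$ \cite{Howe}. In the block $(k,l)$, define
\[
e_x=\sum_j\sqrt{(\mu)_j/j!}\;x^j\ket j,\qquad
P=\sum_jP_j\ket j\bra j,\quad P_j=e^{mg_\star}\frac{p_{k+j}}{d_{k+j}},\qquad \xi_x=P^{1/2}e_x .
\]
Then $\|e_x\|^2=(1-|x|^2)^{-\mu}$. The operator $C_s=e^{c_sK_+}w_s^{\hat j/2}$, where $\hat j\ket j=j\ket j$, maps $e_x$ to $e_{c_s+\sqrt{w_s}x}$. Put $Z_s=(1-v_s)^mu_s^kv_s^l$. By \eqref{eq:choi}, the output of $\Psi_p$ is $\sigma_s=e^{-mg_\star}\bigoplus_{k,l}I_{kl}\otimes T_s$, where
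\begin{equation}\label{eq:T}
T_s=Z_sP^{1/2}C_sC_s^\dagger P^{1/2}
=Z_s\frac{\mu-1}{\pi w_s}\int_{\mathbb D_s}\Big(1-\frac{|x-c_s|^2}{w_s}\Big)^{\mu-2}\ket{\xi_x}\bra{\xi_x}\,d^2x .
\end{equation}
The second equality is the beta integral for $w_s^{\hat j}$, translated by $c_s$. Since $\overline{\mathbb D_s}\subset\mathbb D$, the same integral shows that $C_s$ is bounded.

Below, a hat on a vector denotes normalization. By \eqref{eq:T}, the state $\sigma_1$ is a mixture of the states $(I_{kl}/d_{kl})\otimes\ket{\hat\xi_x}\bra{\hat\xi_x}$ over a random triple $(k,l,x)$.

\begin{lemma}\label{lem:typical}
Suppose that $N/m\to\bar n$ in probability under $p$. Then there are $\epsilon_m\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:typical}
|k/m-\alpha|,\ |l/m-\beta|,\ |x-x_1|\le\epsilon_m,\qquad \|\xi_x\|^2\ge e^{m(\Phi(x_1)-\epsilon_m)} .
\end{equation}
\end{lemma}

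\begin{proof}
Given the triple, draw $j$ with probability $|\langle j|\hat\xi_x\rangle|^2$. Then $N=k+j$ is the idler photon number and has law $p$. The joint density depends on $p$ only through a factor $p_N$. Hence the law of $(k,l,x)$ given $N$ does not depend on $p$.

For $p=p^{\rm T}$, Eqs.~\eqref{eq:match} and \eqref{eq:circle} bound the density of $(k,l,x)$ by a constant times
\[
\mu\cdot d_k(1-a_1)^ma_1^k\cdot d_l(1-b_1)^mb_1^l\cdot L_1(x)^{m-2}.
\]
The middle factors are negative binomial laws with means $m\alpha$ and $m\beta$, and $L_1<1$ away from $x_1$. So a fixed deviation of $(k/m,l/m,x)$ from $(\alpha,\beta,x_1)$ has probability at most $e^{-cm}$ for some $c>0$ and all large $m$. When $N/m$ is close enough to $\bar n$, we have $p_N^{\rm T}\ge e^{-cm/2}$. Given such an $N$, the deviation has probability at most $e^{-cm/2}$. This proves the first claim for every $p$ in the lemma.

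Near the limiting triple, the density is $e^{-m(W_1(x_1)+o(1))}\|\xi_x\|^2$, and there are $O(m^2)$ pairs $(k,l)$. Since $W_1(x_1)=\Phi(x_1)$, the second claim follows.
\end{proof}

Call a sequence of triples $(k,l,x_m)$ that satisfies \eqref{eq:typical} \emph{typical}. Along such a sequence, $d_{kl}=e^{m(g_\star+o(1))}$. Uniformly for $x$ in compact subsets of $\mathbb D$ and $\mathbb D_0$, respectively, and uniformly in $\epsilon>0$,
\begin{equation}\label{eq:primalnorms}
\|\xi_x\|^2\le e^{m(\Phi(x)+o(1))},\qquad
\|(T_0+\epsilon)^{-1/2}\xi_x\|^2\le e^{m(W_0(x)+o(1))}.
\end{equation}
For the first bound, use $p_N\le1$ and
\begin{equation}\label{eq:stirling}
(j+M+1)^{-2}e^{Mg(j/M)}\le (M)_j/j!\le e^{Mg(j/M)}
\end{equation}
with $M=\mu$ and $M=m$. For a large constant $K$, the terms with $j>Km$ form a negligible geometric tail. Each of the others is bounded using \eqref{eq:Phi} with $\nu=j/m$.

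For the second bound, write $\xi_x=P^{1/2}C_0e_{x'}$ with $x'=(x-c_0)/\sqrt{w_0}$. By \eqref{eq:T}, the left side is at most $Z_0^{-1}(1-|x'|^2)^{-\mu}$.

For the law \eqref{eq:probe} we also need the vectors
\[
\chi_y=\sum_jP_j^{-1/2}\frac{(my)^j}{\sqrt{j!(\mu)_j}}\ket j ,
\]
which are entire in $y$ and satisfy $\langle\xi_x|\chi_y\rangle=e^{m\bar xy}$. Along a typical sequence, uniformly for bounded $y$,
\begin{equation}\label{eq:dualnorms}
\|\chi_y\|^2\le e^{m(\Phi^*(y)+o(1))},\qquad
\|T_0^{1/2}\chi_y\|^2\le e^{m(W_0^*(y)+o(1))}.
\end{equation}
The second bound follows by maximizing the integrand in \eqref{eq:T}, since $(\mu-2)/m\to\kappa$.

For the first bound, the factorials make the terms with $j>Km$ negligible. For $j\le Km$, the law \eqref{eq:probe} has $p_{k+j}=e^{-o(m)}$ uniformly; this is the property that the TMSV lacks. With $\varrho^2=R(j/m)$, Eq.~\eqref{eq:stirling} then gives $|\langle j|\xi_\varrho\rangle|^2=e^{m(\Phi(\varrho)+o(1))}$. Also,
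\[
|\langle j|\xi_\varrho\rangle\langle j|\chi_y\rangle|=(m\varrho|y|)^j/j!\le e^{m\varrho|y|}.
\]
Since $2\varrho|y|-\Phi(\varrho)\le\Phi^*(y)$, each of these $O(m)$ terms obeys the claimed bound.

\section{Error exponents of block tests}\label{app:tests}

Let $\Pi_Y(t)=Y/[\pi(t^2+Y^2)]$ and $\theta_Y=\re\theta(iY)=\pi^{-1}\arctan(1/Y)$. A bounded holomorphic function $F$ from the upper half-plane to a Hilbert space satisfies
\begin{equation}\label{eq:poisson}
\ln\|F(iY)\|^2\le\int\ln\|F(t)\|^2\,\Pi_Y(t)\,dt .
\end{equation}
This is the scalar Poisson--Jensen inequality \cite{Garnett} applied to $\langle F(iY)|F(z)\rangle$. For regular $f$ and bounded $h\in H^2$, as $Y\to\infty$,
\begin{equation}\label{eq:Ylimit}
\frac1{\theta_Y}\int\varphi_t\big(f(t)-f(iY)\big)\Pi_Y\,dt\to\mathcal F(f),\qquad
\frac1{\theta_Y}\int\varphi^*_t\big(h(t)-h(iY)\big)\Pi_Y\,dt\to-\mathcal G(h).
\end{equation}
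Indeed, $\Pi_Y/\theta_Y\to1$ boundedly, and $|f(iY)|^2=o(1/Y)=o(\theta_Y)$ for $f\in H^2$. On $[0,1]$, the shift by $f(iY)$ changes the integrand by $o(1)$ uniformly. Elsewhere it changes $\varphi_t$ by $O(|f(iY)||f(t)|+|f(iY)|^2)$, which contributes $o(1)$ by the Cauchy--Schwarz inequality. The argument for $h$ is the same.

\subsection{Proof of Proposition~\ref{prop}(i)}

By adding one mode in a suitable Fock state, we may assume $N/m\to\bar n$ in probability. Let $\rho$ be the signal marginal of the probe. Any test has acceptance probabilities $\Tr MJ_s$ for some $0\le M\le\rho^{T}\otimes I$. Conversely, every such $M$ comes from a test on the output of a purification of $\rho$.

The operators $J_s$ commute with $\bar U\otimes U$ for every passive unitary $U$, so we may average $M$ over $U$. By Schur's lemma, this replaces $\rho$ with the marginal of $\Psi_p$, where $p$ is the law of $N$. It thus suffices to treat $\Psi_p$, to which Lemma~\ref{lem:typical} applies.

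Let $E>D_\star$, and choose a regular $f$ with $\mathcal F(f)<E$. Along a typical sequence, put
\[
F(z)=(T_0+e^{-mE})^{-\theta(z)/2}\,\xi_{x_m+f(z)-f(iY)} .
\]
For large $Y$ and $m$, the subscript stays in the compact sets needed for \eqref{eq:primalnorms}. The Poisson average of $\ell(x_1+f-f(iY))$ is $\Phi(x_1)$. Thus \eqref{eq:poisson}, \eqref{eq:primalnorms}, and \eqref{eq:typical} give
\[
\frac1m\ln\bra{\hat\xi_{x_m}}(T_0+e^{-mE})^{-\theta_Y}\ket{\hat\xi_{x_m}}
\le\int\varphi_t\big(f(t)-f(iY)\big)\Pi_Y\,dt+o(1).
\]
By \eqref{eq:Ylimit}, we can fix $Y$ so that the integral is less than $\theta_YE$. Let $Q$ be the spectral projector of $T_0$ on $(e^{-mE},\infty)$. Markov's inequality now gives $\|(1-Q)\hat\xi_{x_m}\|\to0$.

Suppose that tests $\Lambda$ satisfy $\Tr\Lambda\sigma_1\to1$. Let $\Lambda_{kl}$ be the normalized partial trace over $\mathcal H_{kl}$ of the $(k,l)$ diagonal block of $\Lambda$, so that $0\le\Lambda_{kl}\le1$. By Lemma~\ref{lem:typical}, some typical sequence has $\bra{\hat\xi_{x_m}}\Lambda_{kl}\ket{\hat\xi_{x_m}}\to1$. Along it,
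\[
\Tr\Lambda\sigma_0\ge e^{-mg_\star}d_{kl}\,e^{-mE}\Tr\Lambda_{kl}Q
\ge e^{-mE-o(m)}\bra{\hat\xi_{x_m}}Q\Lambda_{kl}Q\ket{\hat\xi_{x_m}}=e^{-mE-o(m)}.
\]
Since $E>D_\star$ was arbitrary, no exponent above $D_\star$ is attained.\qed

\subsection{Proof of Proposition~\ref{prop}(ii)}

Let $E<D_\star$, and choose a bounded $h\in H^2$ with $\mathcal G(h)>E$. Define $Q$ as above for this $E$. Take a typical sequence and any $y_m\to y_1$. Apply \eqref{eq:poisson} to
\[
F(z)=(T_0+\epsilon)^{\theta(z)/2}\chi_{y_m+h(z)-h(iY)},
\]
and let $\epsilon\to0$. The Cauchy--Schwarz inequality gives
\[
\|\chi_{y_m}\|^2\ge|e^{mx_1y_m}|^2/\|\xi_{x_1}\|^2\ge e^{m(\Phi^*(y_1)-o(1))}.
\]
Together with \eqref{eq:dualnorms} and \eqref{eq:conj}, this yields
\[
\frac1m\ln\bra{\hat\chi_{y_m}}T_0^{\theta_Y}\ket{\hat\chi_{y_m}}\le\int\varphi_t^*\big(h(t)-h(iY)\big)\Pi_Y\,dt+o(1).
\]
For large $Y$, the integral is less than $-\theta_YE$. By Markov's inequality,
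\begin{equation}\label{eq:chismall}
\|Q\hat\chi_{y_m}\|\to0\quad\text{for every sequence }y_m\to y_1 .
\end{equation}

We now transfer this to $\hat\xi_{x_m}$. Let $R_m$ be $R$ with $(\alpha,\kappa)$ replaced by $(k/m,\mu/m)$. Define a real number $j_m$ by $R_m(j_m/m)=|x_m|^2$, and put $y_m=j_m/(m\bar x_m)$. Then $j_m/m\to\nu_1$ and $y_m\to y_1$. The coordinates $\xi(j)$ of $\xi_{x_m}$ and $\chi(j)$ of $\chi_{y_m}$ have the same phases, and
\[
\left|\frac{\xi(j+1)}{\xi(j)}\right|^2=|x_m|^2\,\frac{k+j+1}{j+1}\,\frac{\mu+j}{m+k+j}\,\frac{p_{k+j+1}}{p_{k+j}},\qquad
\left|\frac{\chi(j+1)}{\chi(j)}\right|^2=\frac{j_m^2}{(j+1)^2}\left|\frac{\xi(j)}{\xi(j+1)}\right|^2 .
\]
The factor from $p$ is $\exp(\pm m^{-2/3})$. Without it, both ratios decrease in $j$. At $j=j_m+s\sqrt m$, their logarithms are $-(cs+o(1))/\sqrt m$, locally uniformly in $s$. Here $c=(\ln R)'(\nu_1)$ for $\xi$ and $c=2/\nu_1-(\ln R)'(\nu_1)$ for $\chi$. Both constants are positive, because $R'>0$ and $\nu/R$ increases.

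Monotonicity of the ratios gives a uniform exponential envelope in $s$. Hence the normalized moduli of both vectors, viewed as step functions of $s$, converge in $L^2(\mathbb R)$ to Gaussians. Replacing $y_m$ by $y_me^{i\vartheta/\sqrt m}$ multiplies the profile of $\chi$ by $e^{i\vartheta s}$, up to a global phase. The modulates of a Gaussian span a dense subspace of $L^2(\mathbb R)$.

To any fixed accuracy, $\hat\xi_{x_m}$ is therefore a combination of a fixed number of vectors covered by \eqref{eq:chismall}, with bounded coefficients. It follows that $\|Q\hat\xi_{x_m}\|\to0$. Let $Q'$ project on $j\le m\bar n$. Since $\nu_1<\bar n$, we also have $\|(1-Q')\hat\xi_{x_m}\|\to0$.

Let the test $\Lambda$ be $I_{kl}\otimes(1-Q)Q'(1-Q)$ on the blocks allowed by \eqref{eq:typical}, and zero on the others. The limits above hold along every typical sequence, and hence uniformly over typical triples. Lemma~\ref{lem:typical} gives $\Tr\Lambda\sigma_1\to1$. Finally,
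\[
\Tr\Lambda\sigma_0\le\sum_{k,l}e^{-mg_\star}d_{kl}\,(m\bar n+1)\,e^{-mE}=e^{-mE+o(m)},
\]
where the sum runs over the allowed blocks. Since $E<D_\star$ was arbitrary, this proves (ii).\qed

\section{Evaluation of the optimal rate}\label{app:eval}

We use the following identity. If $U$ is bounded and holomorphic on a neighborhood of the strip $0\le\re\theta\le1$ and is real on the real axis, then
\begin{equation}\label{eq:U}
\int_{\mathbb R}\re\left[U(\theta(t))-U(0)\right]dt=U'(0).
\end{equation}
The integrand is $O(t^{-2})$, so \eqref{eq:U} follows by dividing the Poisson formula at $iY$ by $\theta_Y$ and letting $Y\to\infty$.

\subsection{Proof of Theorem~\ref{thm:compare}(i)}

By \eqref{eq:moments},
\[
\tanh2r_s=\frac{2\sqrt{\eta_s\bar n(\bar n+1)}}{1+\bar n+\nB+\eta_s(\bar n-\nB)},
\]
which is strictly increasing in $\eta_s$. Hence $\delta=\tanh(r_1-r_0)\neq0$.

Let $\mathcal F_{\rm T}$ be \eqref{eq:Dstar} with $\Phi_{\rm T}$ in place of $\Phi$, so that $\mathcal F\ge\mathcal F_{\rm T}$. Define $x=x_1+f_{\rm T}(z)$ by $\zeta_0=\delta e^{-\Omega_0\theta(z)/2}$. Then $f_{\rm T}\in H^2$. By \eqref{eq:WT}, up to a common additive constant,
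\[
\Phi_{\rm T}=\kappa\ln\frac{|1+X_0\zeta_0|^2}{1-|\zeta_0|^2},\qquad
W_0=\Theta+\kappa\ln\frac{|1+X_0\zeta_0|^2}{1-e^{\Omega_0}|\zeta_0|^2}.
\]
Along $f_{\rm T}$, the first denominator equals $1-\delta^2$ off $[0,1]$, and the second equals $1-\delta^2$ on $[0,1]$. In both cases, the Wirtinger derivative with respect to $\zeta_0$ is
\[
\frac{\kappa X_0}{1+X_0\zeta_0}+\frac{\kappa\delta^2}{(1-\delta^2)\zeta_0}.
\]
The $x$ derivative of the integrand of $\mathcal F_{\rm T}$ along $f_{\rm T}$ is thus the boundary value of a single bounded holomorphic function. This function is $O(1/z)$, because $\ell$ is tangent to $\Phi_{\rm T}$ at $x_1$. It lies in $H^2$ and so annihilates $H^2$. By strict convexity, $f_{\rm T}$ is the unique minimizer of $\mathcal F_{\rm T}$.

Apply \eqref{eq:U} to $U=2\kappa\ln(1+X_0\zeta_0)-2y_1x$. By tangency, $U'(0)$ is the derivative of $\kappa\ln(1-\zeta_0^2)$ at $\theta=0$. Therefore
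\begin{equation}\label{eq:valueT}
\mathcal F_{\rm T}(f_{\rm T})=\Theta+\kappa\Omega_0\frac{\delta^2}{1-\delta^2}=D_{\rm TMSV}.
\end{equation}
So $D_\star\ge D_{\rm TMSV}$. If equality held, the minimizer of $\mathcal F$ would be $f_{\rm T}$, and \eqref{eq:dominate} would force $|x_1+f_{\rm T}(t)|=x_1$ off $[0,1]$. But these values trace the circle $|\zeta_0|=|\delta|$, which is not centered at $x=0$ because $X_0\ne0$.\qed

\subsection{Proof of Theorem~\ref{thm:compare}(ii)}

Equations \eqref{eq:moments} imply
\[
\alpha_s-\beta_s=(1-\eta_s)(\bar n-\nB),\qquad \beta_s(1+\alpha_s)=(1-\eta_s)(1+\bar n)\nB .
\]
Fix the channels and let $\bar n\to\infty$. Then $\beta_s\to\nB$, $\alpha_s\sim(1-\eta_s)\bar n$, and $X_s\to\sqrt{\eta_s}$. Equation \eqref{eq:DT} gives $D_{\rm TMSV}/\bar n\to A$, as found in \cite{GongGuha}.

Since $D_\star$ is concave and positive, $D_\star/\bar n$ is nonincreasing. With part (i), this gives $D_\star\ge A\bar n$ for every $\bar n$. The function $D_\star-A\bar n$ is then concave and nonnegative on $(0,\infty)$, and so is nondecreasing. It remains to bound its limit as $\bar n\to\infty$.

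Put $\Omega=\ln(1+1/\nB)$, $V(x)=-\ln(1-|x|^2)$, and $\tilde\zeta_s=(x-\sqrt{\eta_s})/(1-\sqrt{\eta_s}x)$. The limit $q\to1$ of \eqref{eq:circle}, in which $\lambda_s\to1/u_s$, gives the exact identity
\begin{equation}\label{eq:Winf}
W_s=\ln[(1-\eta_s)(1+\nB)]+\beta\Omega+\kappa V-\kappa\ln\frac{1-e^{\Omega}|\tilde\zeta_s|^2}{1-|\tilde\zeta_s|^2}.
\end{equation}
Its last term, including the sign, is nonnegative.

Now let $\delta=\tilde\zeta_0(x_1)$, and use the trial function defined by $\tilde\zeta_0=\delta e^{-\Omega\theta(z)/2}$. As $\bar n\to\infty$, it stays in a fixed compact subset of $\mathbb D$ and $\|f\|_2$ stays bounded. By \eqref{eq:slope},
\[
(1-|x|^2)\frac{d\Phi}{d|x|^2}=\kappa-1-\frac{\beta}{1+\alpha+\nu},
\]
and $d\nu/d|x|^2=O(\bar n)$ on compact sets. So $\Phi-(\kappa-1)V$ has gradient and Hessian $O(1/\bar n)$ there. At a cost of $O(1/\bar n)$ in $\mathcal F$, we may replace $\Phi$ by $W_1(x_1)+(\kappa-1)[V-V(x_1)]$, and $\ell$ by the tangent to that function.

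Put $H=\ln|1+\sqrt{\eta_0}\tilde\zeta_0|^2-\ln(1+\sqrt{\eta_0}\delta)^2$. Off $[0,1]$ we have $V-V(x_1)=H$. On $[0,1]$, Eq.~\eqref{eq:Winf} gives $W_0-W_1(x_1)\le\ln\frac{1-\eta_0}{1-\eta_1}+\kappa H$. Using \eqref{eq:U} as in \eqref{eq:valueT}, we obtain
\begin{equation}\label{eq:trial}
D_\star\le\ln\frac{1-\eta_0}{1-\eta_1}+\int_0^1H\,dt+(\kappa-1)\Omega\frac{\delta^2}{1-\delta^2}+o(1).
\end{equation}

We have $\delta\to-\Delta$, where $\Delta=(\sqrt{\eta_0}-\sqrt{\eta_1})/(1-\sqrt{\eta_0\eta_1})$. Also,
\[
\frac{1-\eta_0}{1-\eta_1}=\frac{(1-\sqrt{\eta_0}\Delta)^2}{1-\Delta^2},\qquad |1+\sqrt{\eta_0}\tilde\zeta_0|\le1+|\delta| .
\]
The first two terms of \eqref{eq:trial} thus sum to at most
\[
\ln\frac{1+\Delta}{1-\Delta}+o(1)=2\artanh\sqrt{\eta_0}-2\artanh\sqrt{\eta_1}+o(1).
\]
For the third term, \eqref{eq:moments} and \eqref{eq:slope} give $\nu_1=\eta_1(\bar n-\nB)+o(1)$ and
\[
\frac{\kappa-1}{1-x_1^2}=\frac{\nu_1}{x_1^2}+o(1)=\bar n+\nB+o(1).
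\]
Hence
\[
(\kappa-1)\frac{\delta^2}{1-\delta^2}=\frac{(\kappa-1)(x_1-\sqrt{\eta_0})^2}{(1-\eta_0)(1-x_1^2)}
=\frac{\bar n(\sqrt{\eta_0}-\sqrt{\eta_1})^2+(\eta_0-\eta_1)\nB}{1-\eta_0}+o(1).
\]
Since $\nB\Omega\le1$, we conclude that $\lim_{\bar n\to\infty}(D_\star-A\bar n)\le C$.\qed

\subsection{Proof of Theorem~\ref{thm:compare}(iii)}

First, $B_1>B_2$, because $\kappa_0(\kappa_0-\eta_0)>(\alpha_0+\beta_0)^2\ge4\alpha_0\beta_0$. So \eqref{eq:Gamma} defines a number $\omega>0$. Here we put $\delta=r_1-r_0=O(\eta_0-\eta_1)$ and $\tilde f=\sqrt qf/(1-X_1^2)$.

As functions of $\ln|x|^2$, the second derivatives of $\Phi_{\rm T}$ and $\Phi$ at $x_1$ are
\[
\frac{\nu_1(\nu_1+\kappa)}{\kappa}=\frac{\eta_1\bar n(\bar n+1)}{\kappa}
\qquad\text{and}\qquad
\frac1{(\ln R)'(\nu_1)}=\frac{\eta_1\bar n(\bar n+1)}{\kappa-\eta_1}.
\]
Together with \eqref{eq:WT}, they give, to second order in $(\tilde f,\delta)$,
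\[
\varphi_t(f)\simeq\kappa_0\big[|\tilde f|^2+X_0^2\re(\tilde f^2)\big]+
\begin{cases}\Theta+\kappa_0B_1|\tilde f+\delta|^2,&t\in[0,1],\\ \kappa_0B_2(\re\tilde f)^2,&t\notin[0,1].\end{cases}
\]
Since $\int\tilde f^2=0$ on $H^2$, the integral of the right side is $\Theta+\kappa_0\mathcal Q(\tilde f)$, where
\[
\mathcal Q(\tilde f)=\int_{\mathbb R}|\tilde f|^2+B_1\int_0^1|\tilde f+\delta|^2+B_2\int_{\mathbb R\setminus[0,1]}(\re\tilde f)^2 .
\]
Consider
\[
\tilde f=F_1(\cosh\omega\theta-1)+F_2\sinh\omega\theta,\qquad
F_1=\frac{B_1\delta}{B_1-B_2},\qquad F_2=-\frac{B_1\delta\coth\omega}{2+B_1}.
\]
We claim that the Wirtinger derivative of the integrand of $\mathcal Q$ along $\tilde f$ is the $H^2$ function
\[
(1+B_2)F_1(\cosh\omega\theta-1)-F_2\sinh\omega\theta .
\]
Off $[0,1]$ this is immediate, since $\theta$ is imaginary. On $[0,1]$, write $\theta=1+is$ and compare the constant, $\cos\omega s$, and $\sin\omega s$ terms. The three conditions are the definitions of $F_1$, $F_2$, and $\omega$, respectively. So $\tilde f$ minimizes $\mathcal Q$.

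The minimum value is $B_1\delta^2+B_1\delta\int_0^1\re\tilde f$. The beta integral gives $\int_0^1\cos(\omega s(t))\,dt=\omega/\sinh\omega$, and so
\[
\int_0^1\re\tilde f\,dt=F_1\Big[\frac{2+B_2}{2+B_1}\,\omega\coth\omega-1\Big],\qquad \mathcal Q(\tilde f)=\Gamma\delta^2 .
\]

The corresponding $f$ is $O(|\delta|)$ in both $L^2$ and $L^\infty$. By Taylor's theorem, $\mathcal F(f)=\Theta+\kappa_0\Gamma\delta^2+O(|\delta|^3)$, and the derivative of $\varphi_t$ along $f$ is within $O(\delta^2)$ of $H^2$ in the $L^2$ norm. The strong convexity of $\varphi_t$ is uniform as $\eta_1\to\eta_0$. Hence $\mathcal F(f)-O(\delta^4)\le D_\star\le\mathcal F(f)$.\qed

\end{document}
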